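\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prp}{Proposition}
\newtheorem{lem}{Lemma}
\DeclareMathOperator{\diam}{diam}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\step}[1]{\medskip\noindent{\bf #1}}

\begin{document}

\title{A Short Proof of the Rate of Convergence for Ordinal Embedding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
\citet{AC} showed that an embedding which respects all quadruple distance comparisons in an $\eps$-dense sample of a Euclidean domain is within $O(\eps)$ of a similarity. We give a short and self-contained proof, with a constant that depends on the domain only through its dimension, diameter and inradius. One further estimate yields the same rate under triple comparisons.
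\end{abstract}

\section{Introduction}

In ordinal embedding, one seeks to recover points $x_1,\dots,x_n\in\R^d$ knowing only how their distances compare. An exact solution is a map $\phi$ from $\Omega=\{x_1,\dots,x_n\}$ to $\R^d$ such that
\begin{equation}\label{iso}
\|x-y\|<\|x'-y'\|\ \Rightarrow\ \|\phi(x)-\phi(y)\|\le\|\phi(x')-\phi(y')\|.
\end{equation}
The map is called {\em isotonic} if \eqref{iso} holds for all $x,y,x',y'\in\Omega$ (quadruple comparisons), and {\em weakly isotonic} if it holds whenever $x=x'$ (triple comparisons). Similarities are isotonic, and the question is how far from a similarity a solution can be.

\citet{KL} proved that isotonic maps approach similarities as the sample fills a suitable domain $U$. The main theorem of \citet[Th~3]{AC} makes this quantitative: the error is $O(\eps)$, where $\eps$ is the Hausdorff distance between $\Omega$ and $U$. Its proof, the only one we know of, rests on eleven auxiliary lemmas. These include a perturbation theory for regular simplexes, a theorem of \citet{V} on approximately midlinear maps, and a theorem of \citet{ATV} on near-isometries. The proof ends by gluing local approximations along chains of balls. Among later works, \citet{LG} treats geodesic spaces and \citet{EJ} treat triple comparisons on an interval, both at the rate $\eps\log(1/\eps)$, while \citet{ABK} and \citet{CA} prove uniqueness results without rates.

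Our first contribution is a proof of that theorem, in full, which needs nothing beyond a volume comparison and the singular value decomposition. It rests on three observations.
\begin{itemize}
\item The failure of the map to preserve a midpoint is one of $d+1$ nearly orthogonal vectors in $\R^d$, and up to a constant it is the shortest. It is therefore short. This replaces the study of approximate simplexes.
\item On a ball, approximate linearity can be checked one coordinate axis at a time. This replaces the theorem of Vestfrid.
\item Once the map is known on one ball, a single bisector bounds the error at any other point. This replaces the theorem on near-isometries and the gluing, and it removes the regularity of $\partial U$ from the constant.
\end{itemize}

Our second contribution is a by-product. Quadruple comparisons enter the proof in only one line, and half a page of extra work avoids them. This gives the rate $O(\eps)$ for triple comparisons in every dimension, which appears to be new. The best rates we know of are $O(\sqrt\eps)$, announced for regular domains in \citep[Rem~1]{AC}, and the rate of \citet{EJ} for $d=1$.

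Several ingredients are borrowed, although each is proved here. From \citet{AC} we take the route through approximate midpoint preservation, the nearest-neighbor interpolation, the sliding of a point along a segment to break ties, and the packing arguments. The cross-shaped configuration of Lemma~\ref{lem:mid} is used by \citet[Lem~3.5]{CA} to prove exact midpoint preservation on the sphere, and orthogonal crosses already appear in \citep{KL}. The one-dimensional step in Proposition~\ref{prp:ball} is the classical bound for functions with small second differences; see \citep{W}. The bisector argument is a quantitative form of \citep[Th~2.1 and 3.2]{ABK}.

Section~\ref{sec:theory} states the two theorems and proves the geometric fact behind them. Section~\ref{sec:proofs} deduces the theorems, and Section~\ref{sec:disc} comments on sharpness.

\section{Theory}\label{sec:theory}

A similarity is a map $x\mapsto\lambda Rx+b$ with $R$ orthogonal, $b\in\R^d$, and ratio $\lambda\ge0$. As in \citep{AC}, constant maps count as degenerate similarities. Let $\rho(U)$ be the largest diameter of an open ball contained in $U$. We write $a\lesssim b$ when $a\le Cb$ for some $C$ depending only on $d$. The setting is as follows:
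\begin{equation}\label{setting}
\begin{array}{c}
\text{$\Omega$ is a nonempty finite subset of a bounded, connected, open set $U\subset\R^d$,}\\
\text{$\eps=\sup_{y\in U}\min_{x\in\Omega}\|x-y\|$, and $\phi$ maps $\Omega$ into a bounded set $Q\subset\R^d$.}
\end{array}
\end{equation}

\subsection{Rates of convergence}

\begin{thm}\label{thm:quad}
In the setting \eqref{setting}, if $\phi$ is isotonic, there is a similarity $S$ such that
\begin{equation}\label{rate}
\max_{x\in\Omega}\|\phi(x)-S(x)\|\le C_d\,\frac{\diam(U)}{\rho(U)^2}\,\diam(Q)\,\eps,
\end{equation}
where $C_d$ depends only on $d$.
\end{thm}

Applied to each member of a sequence of samples, this gives both assertions of \citep[Th~3]{AC}. The first is a bound $C\diam(Q)\eps$ with $C$ depending only on $(d,U)$. The second concerns domains that are unions of balls of a fixed radius $h$, and says that $C=C'/\diam(U)$ with $C'$ a function of $d$, $h/\diam(U)$ and $\rho(U)/\diam(U)$. Here $C'=C_d(\diam(U)/\rho(U))^2$ works for every $U$, and $h$ plays no role.

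\begin{thm}\label{thm:triple}
Theorem~\ref{thm:quad} remains true, with a larger $C_d$, when $\phi$ is only weakly isotonic.
\end{thm}

In particular, this contains the consistency result \citep[Th~2]{AC}, now uniformly up to the boundary of $U$.

\subsection{Approximately isotonic functions on a ball}

We say that $f:V\subset\R^d\to\R^d$ has {\em slack} $\omega\ge0$ on $V$ if, for all $x,y,z\in V$,
\begin{equation}\label{slack}
\|z-x\|\le\|z-y\|\ \Rightarrow\ \|f(z)-f(x)\|\le\|f(z)-f(y)\|+\omega.
\end{equation}

\begin{lem}\label{lem:mid}
If $f$ has slack $\omega$ on the closed ball with diameter $[x,y]$, then
\[
\big\|f(x)+f(y)-2f\big(\tfrac{x+y}2\big)\big\|\le128\,d\,\omega.
\]
\end{lem}

\begin{proof}
After translations, $y=-x$ and $f(0)=0$. Complete $v_1=x$ to an orthogonal family $v_1,\dots,v_d$ of vectors of equal length. Let $P=\{0,\pm v_1,\dots,\pm v_d\}$ and $L=\diam f(P)$, and set
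\[
u_0=f(v_1)+f(-v_1),\qquad u_j=f(v_j)-f(-v_j),\quad j=1,\dots,d.
\]
We need to bound $\|u_0\|$, so we may assume that $\|u_0\|>8\omega$. As $\|u_0\|\le2L$, this gives $L>4\omega$. No point of $P$ is farther from $v_j$ than $-v_j$ is, so by \eqref{slack} all of $f(P)$ lies within $\|u_j\|+\omega$ of $f(v_j)$. Hence $L\le2\|u_j\|+2\omega$, and
\begin{equation}\label{long}
\|u_j\|\ge L/4\ge\|u_0\|/8>0,\quad j=1,\dots,d.
\end{equation}

Let $E_j(z)=\|f(z)-f(-v_j)\|^2-\|f(z)-f(v_j)\|^2$. A point $z\in P$ orthogonal to $v_j$ is equidistant from $\pm v_j$, so that $|E_j(z)|\le2L\omega$ by \eqref{slack}. Since $2\ip{f(z)}{u_j}=E_j(z)-E_j(0)$, we get $|\ip{f(\pm v_i)}{u_j}|\le2L\omega$ for distinct $i,j\ge1$. Also, $\ip{u_0}{u_1}=-E_1(0)$. Therefore
\begin{equation}\label{orth}
|\ip{u_i}{u_j}|\le4L\omega,\quad 0\le i<j\le d.
\end{equation}

The $d+1$ unit vectors $u_i/\|u_i\|$ lie in $\R^d$, so their Gram matrix is singular and cannot be strictly diagonally dominant. Thus $\|u_i\|\|u_j\|\le d\,|\ip{u_i}{u_j}|$ for some $i<j$. With \eqref{long} and \eqref{orth}, this gives $(\|u_0\|/8)(L/4)\le4dL\omega$.
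\end{proof}

\begin{prp}\label{prp:ball}
If $f$ has slack $\omega$ on a closed ball $B$, there is a similarity $S$ with $\sup_B\|f-S\|\lesssim\omega$.
\end{prp}

\begin{proof}
We may assume that $B$ is the unit ball and that $f(0)=0$. Let $A$ be the linear map that agrees with $f$ on the standard basis $e_1,\dots,e_d$, and let $g=f-A$. Then $g$ is bounded, since $\|f(x)\|\le\|f(e_1)\|+\omega$ on $B$. With $\eta=128d\omega$, Lemma~\ref{lem:mid} gives
\begin{equation}\label{mid}
\big\|g(x)+g(y)-2g\big(\tfrac{x+y}2\big)\big\|\le\eta
\end{equation}
whenever $B$ contains the ball with diameter $[x,y]$. This is the case when $x$ and $y$ lie on a common diameter of $B$.

Let $M$ be the supremum of $\|g\|$ on the segment $[0,e_i]$. Each point of this segment is the midpoint of an endpoint, where $g$ vanishes, and another point of the segment. So $2M\le M+\eta$ by \eqref{mid}, that is, $M\le\eta$. Taking $y=-x$ in \eqref{mid}, we get $\|g\|\le2\eta$ on $[-e_i,e_i]$.

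If $a\perp b$ and $a+b\in B$, then $[a,b]$ and $[0,a+b]$ are diameters of the same ball, which lies in $B$. Applying \eqref{mid} to both gives $\|g(a+b)-g(a)-g(b)\|\le2\eta$. Adding one coordinate at a time, we obtain, for any $x=\sum_it_ie_i\in B$,
\[
\|g(x)\|\le\sum_i\|g(t_ie_i)\|+2(d-1)\eta\le4d\eta.
\]

By \eqref{slack} with $z=0$, we now have $\|Au\|\le\|Av\|+\omega+8d\eta$ for all unit vectors $u,v$. So the singular values of $A$ differ by at most $\omega+8d\eta$. Replacing all of them by the largest in a singular value decomposition of $A$ produces a similarity $S$ with $\sup_B\|f-S\|\le\omega+12d\eta$.
\end{proof}

\section{More proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:quad}}\label{sec:quad}

Translate and rescale $U$ so that $\rho(U)=2$ and the closed unit ball $B$ lies in $\bar U$. Let $D=\diam(U)\ge2$. It suffices to find a similarity $S$ with
\begin{equation}\label{goal}
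\max_\Omega\|\phi-S\|\lesssim\eps D\,\diam\phi(\Omega).
\end{equation}
We may assume that $\eps D$, and with it $\eps$, is below any given positive constant depending only on $d$, since otherwise a constant map satisfies \eqref{goal}.

\step{Interpolation.}
For $x\in\bar U$, let $f(x)$ be the value of $\phi$ at a chosen nearest point of $\Omega$. Then $f$ extends $\phi$, and by the triangle inequality, for $x,y,x',y'\in\bar U$,
\begin{equation}\label{gap}
\|x-y\|+4\eps<\|x'-y'\|\ \Rightarrow\ \|f(x)-f(y)\|\le\|f(x')-f(y')\|.
\end{equation}
Define
\[
\Delta=\diam f(B),\qquad \omega=\max\big\{\|f(x)-f(y)\|:x,y\in B,\ \|x-y\|\le5\eps\big\}.
\]
Then \eqref{slack} holds for all $x,y,z\in B$, and also for all $y,z\in\bar U$ when $\|x\|\le2/3$. Indeed, move $x$ toward $z$ by $\min(5\eps,\|z-x\|)$, reaching a point $x'$, which in both cases lies in $B$. Either $x'=z$ or $\|z-x'\|+4\eps<\|z-y\|$, so $\|f(z)-f(x')\|\le\|f(z)-f(y)\|$. And $\|f(x)-f(x')\|\le\omega$.

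We may assume that $\Delta>0$. Indeed, suppose that $f$ is constant on $B$, and let $z\in U$ satisfy $f(z)=f(0)$. Some $y\in B$ has $\|z-y\|\ge1$, so \eqref{gap} forces $f(x)=f(z)$ for all $x\in U$ within $1/2$ of $z$. Since $U$ is connected, $f$ is then constant on $U$, and \eqref{goal} is trivial.

\step{Packing.}
Among any $N\ge2$ points of $B$, there are two whose images under $f$ are within $3\Delta N^{-1/d}$. Indeed, if $s\le\Delta$ is the smallest distance between the images, then the open balls of radius $s/2$ around them are disjoint and fit in a ball of radius $3\Delta/2$. Applying this to a grid of mesh $15\eps$, we see that every ball of radius $1/4$ inside $B$ contains points $p,q$ with
\begin{equation}\label{pair}
\|p-q\|\ge15\eps,\qquad\|f(p)-f(q)\|\lesssim\eps\Delta.
\end{equation}
Using one such pair as $(x',y')$ in \eqref{gap} gives
\begin{equation}\label{osc}
\omega\lesssim\eps\Delta.
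\end{equation}

\step{Approximate similarity on the ball.}
Proposition~\ref{prp:ball} provides a similarity $S$ with $\sup_B\|f-S\|\lesssim\omega$. Its ratio $\lambda$ satisfies $|\Delta-2\lambda|\lesssim\omega$. Since $\omega/\Delta$ is small, $\lambda\le\Delta\le3\lambda$, and in particular $\lambda>0$. Replacing $\phi$ by $S^{-1}\circ\phi$ affects neither the hypothesis, nor the goal \eqref{goal}, nor the ratio $\omega/\Delta$. We may thus assume that
\begin{equation}\label{norm}
1\le\Delta\le3,\qquad\|f(x)-x\|\lesssim\omega\quad\text{for all }x\in B.
\end{equation}
By \eqref{osc}, we now have $\omega\lesssim\eps$.

\step{Bisectors and conclusion.}
We claim that
\begin{equation}\label{global}
\|f(z)-z\|\lesssim\eps D^2\quad\text{for all }z\in\bar U.
\end{equation}
As $\eps D$ is small, this implies $\diam\phi(\Omega)=\diam f(\bar U)\ge D/2$, and then \eqref{goal} holds with $S$ the identity.

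If $d=1$, then $\bar U=B$ and \eqref{global} follows from \eqref{norm}. Let $d\ge2$, and suppose that $w=f(z)-z\ne0$. Take two opposite vectors of length $1/3$ orthogonal to $w$. One of them, call it $m$, is at distance at least $1/3$ from the line through $z$ and $f(z)$. Since $\|z-m\|\le D$, the angle between $w$ and $z-m$ has sine at least $1/(3D)$. Hence there is a vector $u$ with
\[
u\perp z-m,\qquad\|u\|=1/3,\qquad\ip wu\ge\|w\|/(9D).
\]
The points $m\pm u$ have norm at most $2/3$ and are equidistant from $z$. By \eqref{slack} and \eqref{norm}, the distances $a_\pm=\|f(z)-(m\pm u)\|$ therefore satisfy $|a_--a_+|\lesssim\eps$. They are also at most $\|w\|+D$, so that
\[
\frac{4\|w\|}{9D}\le4\ip wu=4\ip{f(z)-m}{u}=a_-^2-a_+^2\lesssim\eps\,(\|w\|+D).
\]
Thus $\|w\|\lesssim\eps D\|w\|+\eps D^2$, and \eqref{global} follows because $\eps D$ is small. \qed

\subsection{Proof of Theorem~\ref{thm:triple}}

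When $\phi$ is weakly isotonic, \eqref{gap} still holds for two pairs that share a point. Section~\ref{sec:quad} used other pairs only to derive \eqref{osc}, so it suffices to reprove that bound. We keep the same notation. Assume that $\omega>0$, and fix $x,y\in B$ with $\|x-y\|\le5\eps$ and $\|f(x)-f(y)\|=\omega$.

\step{A crude bound.}
This step is a variant of \citep[Lem~4]{AC}. The ball $B$ contains a segment of length 1 starting at $x$. For $k=1,\dots,N$, where $N=\lfloor\log_3(1/(5\eps))\rfloor$, let $z_k$ be the point of this segment at distance $5\cdot3^k\eps$ from $x$. For $j<k$, applying \eqref{gap} with shared point $x$, and then with shared point $z_j$, gives
\[
\omega\le\|f(x)-f(z_j)\|\le\|f(z_j)-f(z_k)\|.
\]
By packing, $\omega\le3\Delta N^{-1/d}$. So $\omega/\Delta$ is as small as we wish once $\eps$ is small enough. This is all that the normalization \eqref{norm} required. We may therefore assume \eqref{norm}, with $\omega$ small, and it remains to show that $\omega\lesssim\eps$.

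\step{The sharp bound.}
Let $\nu$ be the unit vector $(f(x)-f(y))/\omega$. One of the points $\pm\nu/2$ is at distance at least $1/2$ from the hyperplane through $x$ orthogonal to $\nu$. Take $p,q$ as in \eqref{pair} in the ball of radius $1/4$ around that point. Then $\|p\|\le3/4$ and $|\ip{p-x}{\nu}|\ge1/4$.

Let $z=(x+p)/2$ and $r=\|z-x\|=\|z-p\|\ge1/8$. Let $p_\pm\in B$ be the points on the ray from $z$ through $p$ at distance $r\pm10\eps$ from $z$. By \eqref{gap} with shared point $p$,
\[
\|f(p)-f(p_\pm)\|\le\|f(p)-f(q)\|\lesssim\eps.
\]
Both $\|z-x\|$ and $\|z-y\|$ are within $5\eps$ of $r$. So by \eqref{gap} with shared point $z$, both $\|f(z)-f(x)\|$ and $\|f(z)-f(y)\|$ lie between $\|f(z)-f(p_-)\|$ and $\|f(z)-f(p_+)\|$. They thus differ by at most $\|f(p_+)-f(p_-)\|\lesssim\eps$, and each is at most $\Delta\le3$. Hence
\[
\omega\,\big|\ip{2f(z)-f(x)-f(y)}{\nu}\big|=\Big|\|f(z)-f(y)\|^2-\|f(z)-f(x)\|^2\Big|\lesssim\eps.
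\]
By \eqref{norm}, the distance from $2f(z)-f(x)-f(y)$ to $2z-2x=p-x$ is $\lesssim\omega+\eps$, which is small. The inner product on the left is therefore at least $1/8$ in absolute value, and $\omega\lesssim\eps$. \qed

\section{Discussion}\label{sec:disc}

For $d=1$, the order $\eps$ in both theorems cannot be improved. Take $U=(0,1)$ and $\Omega=\{1/n,\dots,(n-1)/n\}$ with $n\ge4$, so that $\eps=1/n$. Let $\phi$ shift the point $2/n$ by $\eps/2$ and fix the others. Each distance changes by at most $\eps/2$, while distinct distances differ by at least $\eps$, so $\phi$ is isotonic. Its second difference at $2/n$ has size $\eps$, so every similarity is off by at least $\eps/4$ somewhere. This example relies on ties. For triple comparisons without ties, \citet{EJ} give a lower bound of order $\eps^{1+o(1)}$.

We do not know whether the order $\eps$ is optimal when $d\ge2$, or what the true rate is for random samples. The experiments of \citet{EJ} suggest that the latter is faster.

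\begin{thebibliography}{9}

\bibitem[Alestalo et~al.(2001)]{ATV}
Alestalo, P., D.~Trotsenko, and J.~V\"ais\"al\"a (2001).
Isometric approximation.
{\em Israel Journal of Mathematics\/}~{\em 125}, 61--82.

\bibitem[Arias-Castro(2015)]{AC}
Arias-Castro, E. (2015).
Some theory for ordinal embedding.
arXiv:1501.02861.

\bibitem[Arias-Castro et~al.(2023)]{ABK}
Arias-Castro, E., C.~Berenfeld, and D.~Kane (2023).
Theoretical foundations of ordinal multidimensional scaling, including internal and external unfolding.
arXiv:2310.00211.

\bibitem[Coda and Arias-Castro(2026)]{CA}
Coda, E. and E.~Arias-Castro (2026).
Theoretical foundations of ordinal spherical multidimensional scaling.
arXiv:2609.07852.

\bibitem[Ellenberg and Jain(2019)]{EJ}
Ellenberg, J.~S. and L.~Jain (2019).
Convergence rates for ordinal embedding.
arXiv:1904.12994.

\bibitem[Kleindessner and von Luxburg(2014)]{KL}
Kleindessner, M. and U.~von Luxburg (2014).
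Uniqueness of ordinal embedding.
In {\em Proceedings of the 27th Conference on Learning Theory}, pp.~40--67.

\bibitem[Le~Gouic(2015)]{LG}
Le~Gouic, T. (2015).
Recovering metric from full ordinal information.
arXiv:1506.03762.

\bibitem[Vestfrid(2003)]{V}
Vestfrid, I.~A. (2003).
Linear approximation of approximately linear functions.
{\em Aequationes Mathematicae\/}~{\em 66}, 37--77.

\bibitem[Whitney(1957)]{W}
Whitney, H. (1957).
On functions with bounded $n$th differences.
{\em Journal de Math\'ematiques Pures et Appliqu\'ees (9)\/}~{\em 36}, 67--95.

\end{thebibliography}

\end{document}
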